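# Complete Learning and Near-Optimal Regret of the Contextual Knowledge Gradient for Dynamic Bidding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A freight broker learns how shippers and carriers respond to prices only through its own bids, and it can settle on a bid that teaches it nothing. Wang, Nascimento and Powell (2018) gave a consistency theorem for a contextual knowledge gradient (KG) policy with finitely many candidate models. That theorem relies on random contexts to keep the candidates apart, and it gives no rate. We show that no such separation is needed when optimal bids are interior. With a growing planning horizon and continuous or increasingly fine prices, KG learns the optimal bids for every compactly supported prior and every sequence of contexts. For random contexts we characterize when it also identifies the true model. For finitely many candidates with distinct optimal bids, the posterior error after $n$ loads is $O(\tau^{-1/2}+h+e^{-cn})$, where $\tau$ is the horizon and $h$ the price mesh, and each term is necessary. Finally, KG has Bayesian regret $\tilde O(\sqrt{N\log K})$ over $N$ loads with $K$ candidates, and $\tilde O(\sqrt{dN})$ with $d$ parameters. Both rates are optimal up to logarithmic factors.

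## 1. Introduction

In a truckload spot market, a broker quotes a price for each load and is paid only if the shipper and the carrier both accept. Every quote is also an experiment, since the two answers reveal something about the two response curves. The online KG policy balances these roles by maximizing current expected revenue plus $\tau$ times the value of one more observation.

### 1.1. Incomplete Learning in Dynamic Bidding

Wang, Nascimento and Powell (2018), hereafter WNP, developed this policy for logistic response curves and a prior on $K$ candidate models. They observed that it can be trapped at an *uninstructive bid*, where the candidates predict the same responses. Their Theorem 1 states that, under finitely many randomly generated contexts, the posterior nevertheless converges to the true candidate. The reason they give is that random contexts avoid the exceptional configurations in which candidates are confounded.

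This leaves open whether KG learns when the contexts do not help. Examples include a single traffic lane, a continuum of models, and curves that cross for structural reasons. It also leaves open how fast KG learns and how much revenue it loses.

### 1.2. Our Contribution

We answer these questions for the same decision rule, with no forced exploration, randomization or regularization.

1. We prove convergence for general priors and arbitrary, even adaptively chosen, contexts, with no separation condition. For random contexts we give an exact criterion for identifying the model (Theorem 1).
2. We obtain a finite-time rate for discrete priors (Theorem 2). It is sharp, and with a bounded horizon or a fixed price grid, random contexts alone do not ensure consistency (Proposition 3).
3. We show that KG has optimal worst-case Bayesian regret up to logarithms (Theorem 3). With another horizon schedule it has $O(\log N)$ regret on each fixed set of candidates with distinct optimal bids (Theorem 2). Proposition 4 gives the lower bounds.

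These results rest on one inequality. If perfect information about the current load is worth $\Delta$, then some bid has knowledge gradient at least of order $\Delta^2/\log^2(e+1/\Delta)$, whatever the belief (Lemma 2 and Proposition 2).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats convergence, Section 5 treats regret, and Section 6 concludes. Longer proofs are in the Appendix.

## 2. Literature Review

Three bodies of work bear on our results.

### 2.1. Revenue Management

Harrison et al. (2012) showed that myopic Bayesian pricing can converge to a confounding belief, and repaired it by keeping prices away from the uninformative one. Slivkins et al. (2025) characterize when greedy policies succeed on finite model classes. Kaji et al. (2026) show that even optimal policies learn incompletely in a Gaussian linear model under any fixed discount factor.

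Broder and Rusmevichientong (2012) established the $\sqrt N$ regret rate for parametric pricing. Xu and Wang (2024) obtain frequentist regret $O(\sqrt{dN\log N})$ for one-sided demand and adversarial contexts by perturbing prices at random. They also prove an $\Omega(\sqrt{dN})$ lower bound. The rate $\sqrt{dN}$ is therefore known, and our contribution is that KG attains it up to logarithms. Our regret lower bounds adapt the constructions in these last two papers.

### 2.2. Bayesian Optimization and Multi-armed Bandits

Ryzhov et al. (2012) introduced online KG with $\tau=N-n$. Consistency of offline KG is known in many settings (Frazier et al. 2008, Bect et al. 2019), including selection with covariates chosen by the learner (Ding et al. 2022). Han and Powell (2020) prove asymptotic convergence for a multiperiod lookahead with discrete priors and discounted rewards. With finitely many actions, KG can fail to explore (Edwards et al. 2017).

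Finite-time results include opportunity-cost bounds under Gaussian beliefs (Brofos 2014), an analysis of the offline rule (Li and Gao 2022), and sublinear regret for a regularized KG (Lee and Powell 2022). Takeno (2026) bounds the simple regret of another regularized one-step lookahead, and names cumulative regret as an open direction for such methods. We know of no earlier proof that unmodified online KG has nearly minimax regret.

### 2.3. Value of Information

We borrow several ideas. In smooth decision problems, the value of information is of second order in the change of belief (see De Lara and Gossner 2020), and Lemma 2 is a version of this fact. Deducing consistency from a vanishing knowledge gradient follows the offline literature above. Charging regret to mutual information is due to Russo and Van Roy (2016). The potential function used for Theorem 2 is built on the classical Hellinger affinity.

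## 3. Model of Dynamic Bidding

We keep the response model of WNP and allow more general priors and contexts.

### 3.1. The Contextual Model with General Priors

Bids lie in $[l,u]$ with $l>0$. Contexts $b$ lie in a compact metric space, and $\theta=(\alpha,\beta)$ lies in a compact set $\Theta\subset\mathbb R^d$. The covariates $x^c(b,p)$ and $x^s(b,p)$ are continuous and are affine in $p$, as in the case study of WNP. The carrier and shipper responses $y=(y^c,y^s)\in\{-1,1\}^2$ have likelihood

$$\ell_\theta(y\mid b,p)=\sigma\big(y^c\alpha^Tx^c(b,p)\big)\,\sigma\big(y^s\beta^Tx^s(b,p)\big),\qquad \sigma(t)=\frac1{1+e^{-t}}.\tag{1}$$

Write $f^c_\theta,f^s_\theta$ for the two acceptance probabilities and $r_\theta(b,p)=pf^c_\theta(b,p)f^s_\theta(b,p)$ for the expected revenue. Primes denote derivatives in $p$. Since $(\log r_\theta)''\le-u^{-2}$, there is a unique optimal bid $p^*_\theta(b)\in[l,u]$, and it is continuous in $(\theta,b)$.

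**Assumption 1.** There are $A,\eta>0$ such that, for all $\theta$ and $b$, the intercepts and price slopes of both logits are at most $A$ in absolute value, and $p^*_\theta(b)\in[l+\eta,u-\eta]$.

This assumption holds throughout. A bound $A$ always exists by compactness, and Section 4.3 shows that interior optima are needed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(l,u,A,\eta)$ and may change between lines. We write $v\asymp w$ for $cw\le v\le Cw$.

The true parameter $\theta^*$ is drawn from an arbitrary prior $q^0$ on $\Theta$. Let $\mathcal D^n$ contain the first $n$ contexts, bids and responses, and let $q^n$ be the posterior. The next context $b^n$ may be generated by any rule that depends on $\mathcal D^n$ but not otherwise on $\theta^*$. Contexts are *i.i.d. with law* $\mu$ if $b^n\sim\mu$ independently of $(\theta^*,\mathcal D^n)$. The Bayesian regret of the bids $p^n$ is

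$$\mathcal R_N=\mathbb E\sum_{n=0}^{N-1}\Big[\max_{p\in[l,u]}r_{\theta^*}(b^n,p)-r_{\theta^*}(b^n,p^n)\Big].$$

When $\Theta=\{\theta_1,\dots,\theta_K\}$, the symbols $\mathbb P_i$ and $\mathbb E_i$ refer to $\theta^*=\theta_i$. An almost sure statement then holds under every $\mathbb P_i$ with $q^0_i>0$.

**Proposition 1 (Limit Belief).** *Under any policy, almost surely, $q^n$ converges weakly to a belief $q^\infty$ whose support contains $\theta^*$.*

*Proof.* Let $q^\infty$ be the conditional law of $\theta^*$ given all the data. It gives probability one to its own support. Convergence follows from Lévy's martingale theorem, applied to a countable dense set of continuous functions on $\Theta$. ∎

### 3.2. Shape of the Revenue Curves

We omit $b$ when it is fixed.

**Lemma 1.** *For all $p,p_0\in[l,u]$, the slope $r'_\theta(p)$ has the sign of $p^*_\theta-p$, and*

$$|r'_\theta(p)|\asymp|p-p^*_\theta|,\qquad r_\theta(p^*_\theta)-r_\theta(p)\asymp(p-p^*_\theta)^2,\tag{2}$$

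$$r_\theta(p)-r_\theta(p_0)\le r'_\theta(p_0)(p-p_0)-\big(c-C|p_0-p^*_\theta|\big)(p-p_0)^2.\tag{3}$$

*Proof.* By Assumption 1, $\ell_\theta\ge c$ and $r_\theta\ge c$, and the first three derivatives of $r_\theta$ are bounded by $C$. The function $(\log r_\theta)'$ vanishes at $p^*_\theta$ and has slope at most $-u^{-2}$. Since $r'_\theta=r_\theta(\log r_\theta)'$, this gives the sign and the first part of (2). Integration gives the second part.

Taylor's remainder at $p_0$ equals $(p-p_0)^2$ times $\int_0^1(1-t)\,r''_\theta(p_0+t(p-p_0))\,dt$. This integral is $C$-Lipschitz in $p_0$. By (2) and continuity, it is at most $-c$ when $p_0=p^*_\theta$. This proves (3). ∎

## 4. Bidding Policy: Knowledge Gradient with a Varying Horizon

We first define the policy and estimate the value of one bid. We then show how learning can fail and state the convergence theorems.

### 4.1. Knowledge Gradient for Contextual Bandits

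For a belief $q$, put $\bar r_q=\mathbb E_qr_\theta$ and $\bar\ell=\mathbb E_q\ell_\theta$. Let $q^y$ be the posterior after bid $p$ receives response $y$. Its density with respect to $q$ is $\ell_\theta(y\mid p)/\bar\ell(y\mid p)$, which lies in $[c,C]$.

**Definition 1.** For a closed set $\mathcal P\subseteq[l,u]$ of allowed bids, let $V_{\mathcal P}(q)=\max_{p\in\mathcal P}\bar r_q(p)$. The knowledge gradient of $p$ in the current context is

$$\nu_{\mathcal P}(p)=\sum_y\bar\ell(y\mid p)V_{\mathcal P}(q^y)-V_{\mathcal P}(q).$$

It is nonnegative by Jensen's inequality. We drop the subscript when $\mathcal P=[l,u]$. Given deterministic horizons $\tau_n\ge1$ and bid sets $\mathcal P_n$, the KG policy bids

$$p^n\in\arg\max_{p\in\mathcal P_n}\big\{\bar r_{q^n}(p)+\tau_n\nu_{\mathcal P_n}(p)\big\}\tag{4}$$

in context $b^n$, with any measurable tie-breaking rule. This is the rule of WNP. Let $h_n$ be the largest distance from a point of $[l,u]$ to $\mathcal P_n$, so that $h_n=0$ for continuous prices. We call

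$$\varepsilon_n=\tau_n^{-1/2}+h_n$$

the *resolution* of the policy.

### 4.2. The Value of a Single Bid

Fix a context and a belief $q$, and let $p_q$ maximize $\bar r_q$ on $[l,u]$. By the sign statement in Lemma 1, $p_q\in[l+\eta,u-\eta]$. Hence the revenue slope $Z_\theta=r'_\theta(p_q)$ satisfies $\mathbb E_qZ_\theta=0$.

The value of perfect information is $\Delta=\min_p\mathbb E_q[r_\theta(p^*_\theta)-r_\theta(p)]$, and the minimum is attained at $p_q$. By (2),

$$\Delta\asymp\operatorname{Var}_q(p^*_\theta)\asymp\mathbb E_q(p^*_\theta-p_q)^2\asymp\mathbb E_qZ_\theta^2.\tag{5}$$

Our main tool is the covariance $g(p)=\mathbb E_q[Z_\theta\, r_\theta(p)]$. It vanishes at an uninstructive bid. However, it cannot vanish identically unless $\Delta=0$, because

$$g'(p_q)=\mathbb E_qZ_\theta^2\ge c\Delta.\tag{6}$$

We measure the information in a bid by

$$W(p)=\mathbb E_q\|\ell_\theta(\cdot\mid p)-\bar\ell(\cdot\mid p)\|_1,\qquad I(p)=\mathbb E_q\,\mathrm{KL}\big(\ell_\theta(\cdot\mid p)\,\|\,\bar\ell(\cdot\mid p)\big).$$

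Pinsker's inequality gives $W^2\le\mathbb E_q\|\ell_\theta-\bar\ell\|_1^2\le2I$.

**Lemma 2.** *There is $\delta_0>0$, depending only on $(l,u,A,\eta)$, such that for every bid $p$:*

*(a) $c\,g(p)^2\le\nu(p)\le uW(p)$.*

*(b) If $\Delta\le\delta_0$, then $\nu(p)\le C\min\{W(p)^2,\ \Delta I(p)\}$.*

*Proof.* Let $g_y=\mathbb E_q[Z_\theta\ell_\theta(y\mid p)]$. The slope of $\bar r_{q^y}$ at $p_q$ is $s_y=g_y/\bar\ell(y\mid p)$. Since the posteriors average to $q$,

$$\nu(p)=\sum_y\bar\ell(y\mid p)\big[V(q^y)-\bar r_{q^y}(p_q)\big].$$

(a) Take a constant $M\ge\max\{\sup|r''_\theta|,\ \sup|r'_\theta|/\eta\}$. The bid $p_q+s_y/M$ lies in $[l,u]$ and shows that the bracket is at least $s_y^2/(2M)$. As $g(p)=p\,g_{(1,1)}$, the lower bound follows. For the upper bound, $0\le r_\theta\le u$ gives $V(q^y)-V(q)\le u\,\mathbb E_q|\ell_\theta(y\mid p)/\bar\ell(y\mid p)-1|$. Now average over $y$.

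(b) By (5) and the density bound, $\mathbb E_{q^y}|p_q-p^*_\theta|\le C\sqrt\Delta$. For small $\delta_0$, averaging (3) therefore gives

$$\bar r_{q^y}(v)-\bar r_{q^y}(p_q)\le s_y(v-p_q)-c(v-p_q)^2\le Cs_y^2\qquad\text{for all }v\in[l,u].$$

Thus $\nu(p)\le C\sum_yg_y^2$. Since $\mathbb E_qZ_\theta=0$, we have $g_y=\mathbb E_q[Z_\theta(\ell_\theta-\bar\ell)(y\mid p)]$. Boundedness of $Z_\theta$ gives $\sum_yg_y^2\le CW^2$. Cauchy–Schwarz and (5) give $\sum_yg_y^2\le C\Delta I$. ∎

Let $\|\cdot\|$ be the supremum norm on $[l,u]$.

**Proposition 2 (Benefits of the KG Bid).** *Let $p^{KG}$ solve (4) with horizon $\tau$, mesh $h$ and resolution $\varepsilon$. Let $\rho=\mathbb E_q[r_\theta(p^*_\theta)-r_\theta(p^{KG})]$ be its expected loss. Then*

$$\|g\|\ge c\,\Delta/\log(e+1/\Delta)\quad\text{if }\Delta>0,\tag{7}$$

$$\nu(p^{KG})\ge c\|g\|^2-C\varepsilon^2,\tag{8}$$

$$\rho\le\Delta+\tau\nu(p^{KG})+C\tau h^2.\tag{9}$$

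The proof, in Appendix A.1, uses analyticity of the logistic function to pass from the derivative in (6) to the size of $g$. The constants do not depend on the belief, the number of candidates or the dimension.

### 4.3. Confounding Beliefs under Random Contexts

Consider finitely many candidates, a fixed bid set and i.i.d. contexts. Call the candidates *separated* if each pair has, with positive probability over the context, no allowed bid that is uninstructive for it. In that case every policy is consistent at an exponential rate (end of Appendix A.5). This is the generic situation to which WNP appeal.

Separation can fail in a natural way. Let $[l,u]=[1/2,3/2]$, let the context $b\in[0.9,1.1]$ be a market reference rate, and take

$$f^c(b,p)=\sigma(p/b-1),\qquad f^s_z(b,p)=\sigma\big(-(3+z)(p/b-1)\big),\qquad|z|\le1/5.\tag{10}$$

The only uninstructive bid is $p=b$. At that bid $(\log r_z)'=-z/(2b)$ and $r'_z=-z/8$. Strong log-concavity gives $|p^*_z-b|\le u^2|z|/(2b)\le1/4$, so Assumption 1 holds. In every context, the candidates $z=-1/5,\,0,\,1/5$ have optimal bids above, at and below $b$, respectively.

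**Proposition 3 (Persistence of Confounding Beliefs).** *There is $c_0>0$ with the following property. Let $\mathcal P$ be $[l,u]$ or a uniform grid from $l$ to $u$, with mesh $h$. Let $1\le\tau\le\infty$, and suppose $w=c_0(\tau^{-1/2}+h)>0$. Give the three candidates the prior $(w/2,\,1-w,\,w/2)$. If $\tau_n\le\tau$, $\mathcal P_n=\mathcal P$ and $b^n\in\mathcal P$ for all $n$, then KG always bids $p^n=b^n$, and $q^n=q^0$.*

The proof is in Appendix A.2. With continuous prices, this covers every distribution of contexts. The genericity behind Theorem 1 of WNP is therefore a real hypothesis, which does not follow from randomness of the contexts.

Interior optima are also needed. Restrict (10) to $b=1$ and $[l,u]=[1,3/2]$. Put a small weight on $z=-1/5$ and the rest on $z=1/5$. Since $r'_{1/5}\le-c$, the curves $\bar r_q$ and $\bar r_{q^y}$ are all strictly decreasing. Hence $\nu\equiv0$, and KG repeats the uninstructive bid $1$ for any horizons.

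### 4.4. Theoretical Properties of the Contextual Knowledge Gradient Policy

Our main theorem shows that, under Assumption 1, KG learns as soon as its resolution tends to zero. It may still confuse two models when nothing is gained by telling them apart.

**Definition 2 (Twins).** Let $\phi_\theta(b)=\big(p^*_\theta(b),\ f^c_\theta(b,p^*_\theta(b)),\ f^s_\theta(b,p^*_\theta(b))\big)$. Two parameters $\theta,\theta'$ are *twins* under $\mu$ if $\phi_\theta=\phi_{\theta'}$ holds $\mu$-almost everywhere.

The idea of the proof is as follows. Beliefs converge, so the knowledge gradient of the chosen bid tends to zero. By Proposition 2, so does the value of perfect information.

**Theorem 1 (Asymptotic Convergence without Separation).** *Consider the KG policy with any prior on $\Theta$.*

*(a) If $\varepsilon_n\to0$, then for every context rule, almost surely,*

$$\int\big(p^*_\theta(b^n)-p^*_{\theta^*}(b^n)\big)^2\,q^n(d\theta)\longrightarrow0.$$

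*In particular, with finitely many candidates, $q^n_j\to0$ for each $j$ whose optimal bid differs from the true one in a context that occurs infinitely often.*

*(b) Let the contexts be i.i.d. with any law $\mu$. Suppose $\tau_n\to\infty$, $\tau_n=O(n^\gamma)$ for some $\gamma<2$, and $h_n\le\tau_n^{-3/4}$. Then $q^\infty$ is almost surely supported on twins of $\theta^*$. If $\Theta$ contains no two distinct twins, $q^n$ converges almost surely to the point mass at $\theta^*$.*

*(c) With i.i.d. contexts and continuous prices, a prior supported on two twins almost surely never changes. So in the setting of (b) with $h_n=0$, KG is consistent for every prior if and only if $\Theta$ contains no two distinct twins.*

The proof is in Appendix A.4. A single repeated context is allowed, so a growing horizon also removes the context-free trap described by WNP. For discrete priors we can determine the rate.

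**Theorem 2 (Rate of Convergence).** *Let there be $K$ candidates and i.i.d. contexts with law $\mu$. Suppose any two candidates have different optimal bids with positive $\mu$-probability. Let $\tau_n$ be nondecreasing and $h_n$ nonincreasing. There are $c_1,C_1>0$, depending only on $[l,u]$, the candidate curves and $\mu$, such that for every prior,*

$$\sum_{i=1}^Kq^0_i\,\mathbb E_i[1-q^n_i]\le C_1\big(\tau_{\lfloor n/2\rfloor}^{-1/2}+h_{\lfloor n/2\rfloor}+e^{-c_1n}\big).\tag{11}$$

*If also $h_n\le\tau_n^{-3/4}$ for all $n$, then*

$$\mathcal R_N\le C_1\Big(\sum_{n<N}\tau_n^{-1/2}+\log(e+\tau_N)\Big).\tag{12}$$

*In particular, $\tau_n=(n+1)^2$ then gives $\mathcal R_N=O(\log N)$.*

The proof is in Appendix A.5. For constant $\tau$ and $h$, the bound (11) is sharp up to the values of $c_1$ and $C_1$. In Proposition 3, its left side stays above $w(1-w)\ge c(\tau^{-1/2}+h)$ forever. The exponential term is needed because each response changes the weights by a bounded factor.

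## 5. Regret under Arbitrary Contexts

The constants in Theorem 2 depend on the candidates. We now give bounds that depend on them only through $(l,u,A,\eta)$ and one complexity measure $H$. If $\Theta$ has $K$ points, we may take $H=1+\log K$. In general we may take $H=1+d\log(1+2RX\sqrt N)$, where $R$ bounds the Euclidean norm of $\theta$ and $X$ bounds those of $x^c$ and $x^s$. Let $\lambda_n=\log(e+\tau_n)$.

**Theorem 3 (Finite-Time Bounds).** *For every prior and every context rule, the KG policy satisfies*

$$\sum_{n<N}\mathbb E\operatorname{Var}_{q^n}\big(p^*_\theta(b^n)\big)\le C\sum_{n<N}\lambda_n\varepsilon_n+CH\max_{n<N}\lambda_n^2.$$

*If $h_n\le\tau_n^{-3/4}$ for all $n<N$, then also*

$$\mathcal R_N\le C\sum_{n<N}\lambda_n\tau_n^{-1/2}+CH\max_{n<N}\lambda_n\tau_n^{1/2}.$$

*In that case, for $N\ge2$, the standard horizon $\tau_n=N-n$ gives $\mathcal R_N\le CH\sqrt N\log N$. The horizon $\tau_n=1+(N-n)/H$ gives*

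$$\mathcal R_N\le C\sqrt{HN}\,\log N.$$

The proof is in Appendix A.3. Although KG values information only for the load at hand, these bounds do not depend on the number of contexts. No policy can do much better.

**Proposition 4 (Lower Bounds).** *The following hold for every policy, with absolute constants in Assumption 1.*

*(a) For $N\ge m\ge1$, there is an instance with $K=2^m$ candidates, $d=m+1$, $X\le1$ and $R\le4\sqrt d$, not depending on the policy, on which $\mathcal R_N\ge c\sqrt{mN}$.*

*(b) There is a fixed instance satisfying the hypotheses of Theorem 2 on which $\mathcal R_N\ge c\log N$ for all $N$.*

The proof is in Appendix A.6.

## 6. Conclusion

The contextual KG policy does not need varied contexts in order to learn. When optimal bids are interior, uncertainty about the best bid gives some price a positive knowledge gradient, and a long enough horizon makes the policy act on it. The horizon and the price grid together set the worst-case limiting accuracy, $\tau^{-1/2}+h$. For a broker, this suggests refining the grid as the horizon grows and dividing the remaining horizon by the complexity of the model.

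Our analysis assumes a correctly specified model and exact Bayesian updating, so it does not cover the bootstrap resampling of WNP. For continuous priors the guarantees are Bayesian, rather than uniform over parameters. We do not know whether the logarithmic factors in Theorem 3 are necessary.

## Appendix. Proofs

We write $\Delta_n,\nu_n,\rho_n,W_n,I_n$ for the quantities of Section 4.2 evaluated at $(q^n,b^n,p^n)$. The law of $\theta^*$ given $(\mathcal D^n,b^n,p^n)$ is $q^n$, so $\mathcal R_N=\sum_{n<N}\mathbb E\rho_n$.

We also use the fact that two Bernoulli laws with logits $t,t'$ have divergence at most $(t-t')^2/8$. This holds because $\log(1+e^t)$ has second derivative at most $1/4$.

### A.1. Proof of Proposition 2

We use two classical results.

- If a function is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\omega>1$, its Chebyshev coefficients satisfy $|a_k|\le2M\omega^{-k}$ (Trefethen 2013, Theorem 8.1).
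- A polynomial $P$ of degree at most $m$ satisfies $|P'(x)|\le m(1-x^2)^{-1/2}\max_{[-1,1]}|P|$ for $|x|<1$ (Bernstein's inequality).

For complex $t$ with $|\operatorname{Im}t|<\pi/2$ we have $\operatorname{Re}e^{-t}>0$, so $\sigma$ is analytic there and $|\sigma(t)|\le1$. Thus $g$ is analytic on the strip $|\operatorname{Im}p|<\pi/(2A)$, where $|g(p)|\le C|p|$. After mapping $[l,u]$ onto $[-1,1]$, its Chebyshev coefficients satisfy $|a_k|\le C\omega^{-k}$ for some $\omega=\omega(l,u,A)>1$.

Apply Bernstein's inequality to the partial sum of degree $m$ and to each later term. Since $p_q$ is at least $\eta$ from both endpoints, (6) gives

$$c\Delta\le g'(p_q)\le Cm\Big(\|g\|+\sum_{k>m}|a_k|\Big)+C\sum_{k>m}k|a_k|\le Cm\|g\|+C\omega^{-m/2}.$$

Take $m=\lceil C'\log(e+1/\Delta)\rceil$, with $C'$ large enough that the last term is at most half the left side. This proves (7).

For any belief, the maximizer of $\bar r$ on $[l,u]$ is a stationary point. Hence $0\le V-V_{\mathcal P}\le Ch^2$, and so $|\nu-\nu_{\mathcal P}|\le Ch^2$. Choose $p\in\mathcal P$ within $h$ of a maximizer of $|g|$. As $|g'|\le C$, we have $g(p)^2\ge\|g\|^2/2-Ch^2$. Revenues lie in $[0,u]$, so (4) gives $\nu_{\mathcal P}(p^{KG})\ge\nu_{\mathcal P}(p)-u/\tau$. Lemma 2(a) now yields (8).

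Finally, compare $p^{KG}$ in (4) with a maximizer of $\bar r_q$ on $\mathcal P$, whose knowledge gradient is nonnegative. This gives $V_{\mathcal P}(q)-\bar r_q(p^{KG})\le\tau\nu_{\mathcal P}(p^{KG})$. Since $\rho=\Delta+V(q)-\bar r_q(p^{KG})$ and $\tau\ge1$, (9) follows. ∎

### A.2. Proof of Proposition 3

Let the belief be $q=q^0$ and the context be $b\in\mathcal P$. Let $\tilde q$ be either $q$ or a posterior $q^y$ after a bid $p$. It puts mass at most $Cw$ on $z\ne0$, and $p^*_0=b$. For small $c_0$, averaging (3) at $p_0=b$ gives

$$\bar r_{\tilde q}(v)-\bar r_{\tilde q}(b)\le s(v-b)-c(v-b)^2,\qquad s=-\mathbb E_{\tilde q}[z]/8.\tag{13}$$

For $\tilde q=q$ we have $s=0$. So $b$ is the myopic bid, and bidding $p$ loses at least $c(p-b)^2$. For $\tilde q=q^y$ we have $|s|\le Cw|p-b|$, because the likelihoods are Lipschitz in $p$ and agree at $b$. Therefore

$$\nu_{\mathcal P}(p)=\sum_y\bar\ell(y\mid p)\big[V_{\mathcal P}(q^y)-\bar r_{q^y}(b)\big]\le Cw^2(p-b)^2.$$

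If $h\le\tau^{-1/2}$, then $\tau_nw^2\le4c_0^2$. For small $c_0$, the loss exceeds $\tau_n\nu_{\mathcal P}(p)$ at every $p\ne b$.

If $h>\tau^{-1/2}$, then $|s|\le Cc_0h$, and every other grid point is at least $2h$ from $b$. For small $c_0$, the right side of (13) is nonpositive on $\mathcal P$, so $\nu_{\mathcal P}\equiv0$.

In both cases $b$ is the unique KG bid. It leaves the belief unchanged, and induction completes the proof. ∎

### A.3. Proof of Theorem 3

*Step 1: one load.* We drop the index $n$. We claim that for a large constant $M\ge1$,

$$\Delta\ge M\lambda\varepsilon\quad\Longrightarrow\quad I\ge c\Delta/\lambda^2.\tag{14}$$

The hypothesis gives $1/\Delta\le\tau$, so $L:=\log(e+1/\Delta)\le\lambda$ and $\varepsilon\le\Delta/(ML)$. For large $M$, (7) and (8) then give $\nu\ge c\Delta^2/L^2$. If $\Delta\le\delta_0$, Lemma 2(b) gives (14). If $\Delta>\delta_0$, then $c\le\nu\le u\sqrt{2I}$, and (14) follows from $\Delta\le u$. In all cases, therefore,

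$$\Delta\le C\lambda\varepsilon+C\lambda^2I.\tag{15}$$

Now let $h\le\tau^{-3/4}$, so that $\varepsilon\le2\tau^{-1/2}$ and $\tau h^2\le\tau^{-1/2}$. We show that

$$\rho\le C\lambda\big(\tau^{-1/2}+\tau^{1/2}I\big).\tag{16}$$

There are three cases.

- If $\Delta\ge M\lambda\varepsilon$, then (14) gives $\lambda\tau^{1/2}I\ge c$, while $\rho\le u$.
- If $\delta_0<\Delta<M\lambda\varepsilon$, then $\rho\le u\Delta/\delta_0\le C\lambda\tau^{-1/2}$.
- Otherwise, (9) and Lemma 2(b) give $\rho\le\Delta+C\tau\Delta I+C\tau^{-1/2}$, where $\Delta\le2M\lambda\tau^{-1/2}$.

*Step 2: total information.* By the chain rule, $\sum_{n<N}\mathbb EI_n$ is the mutual information between $\theta^*$ and $\mathcal D^N$. For $K$ candidates it is at most $\log K$.

In general, $\Theta$ has a $\delta$-net with at most $(1+2R/\delta)^d$ points. Let $\tilde\theta$ be a net point nearest to $\theta^*$, and let $P_\theta$ be the law of $\mathcal D^N$ under $\theta$. The mutual information is at most the entropy of $\tilde\theta$ plus $\mathbb E\,\mathrm{KL}(P_{\theta^*}\|P_{\tilde\theta})$. This is at most $d\log(1+2R/\delta)+NX^2\delta^2/8$. Taking $\delta=1/(X\sqrt N)$, we get

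$$\sum_{n<N}\mathbb EI_n\le H\tag{17}$$

for either choice of $H$.

*Step 3: summation.* Sum (15) and (16), and use (5) and (17). This proves the two general bounds.

For $\tau_n=N-n$ we have $\sum\tau_n^{-1/2}\le2\sqrt N$ and $\tau_n\le N$. For $\tau_n=1+(N-n)/H$ with $H\le N$, we have $\sum\tau_n^{-1/2}\le2\sqrt{HN}$ and $\tau_n\le2N/H$. If $H>N$, the bound $\mathcal R_N\le uN$ suffices. ∎

### A.4. Proof of Theorem 1

(a) The functions $\theta\mapsto r_\theta(b,p)$ form a compact family in the supremum norm. By Proposition 1, almost surely $\bar r_{q^n}\to\bar r_{q^\infty}$ uniformly in $(b,p)$. Hence the bounded variables

$$U_m=\sup_{n\ge m}\ \sup_{b,p}\,|\bar r_{q^{n+1}}(b,p)-\bar r_{q^n}(b,p)|$$

decrease to zero. For $n\ge m$, Definition 1 gives $\nu_n\le\mathbb E[U_m\mid\mathcal D^n,b^n,p^n]$. By Lévy's theorem the right side tends to $U_m$ as $n\to\infty$. Letting $m\to\infty$ shows that $\nu_n\to0$ almost surely. Since $\varepsilon_n\to0$, (7) and (8) give $\Delta_n\to0$. By (5), $\operatorname{Var}_{q^n}(p^*_\theta(b^n))\to0$.

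Fix a sample path with these properties. Every subsequence has a further subsequence along which $b^n$ tends to some $b$. Along it, $p^*_\theta(b^n)\to p^*_\theta(b)$ uniformly in $\theta$, so $\operatorname{Var}_{q^\infty}(p^*_\theta(b))=0$. By continuity, $p^*_\theta(b)$ is constant on the support of $q^\infty$, which contains $\theta^*$. The integral in the theorem thus tends to zero along the further subsequence, and hence along the whole sequence. The statement about candidates follows because each $q^n_j$ converges.

(b) Let $J(q)=\int\operatorname{Var}_q(\phi_\theta(b))\,\mu(db)$, where the variance of a vector is the sum of the variances of its coordinates. Consider the vector

$$v_n=\big(p^n,\ \mathbb E_{q^n}f^c_\theta(b^n,p^n),\ \mathbb E_{q^n}f^s_\theta(b^n,p^n)\big).$$

Acceptance probabilities are Lipschitz in the bid, so

$$|\phi_\theta(b^n)-v_n|^2\le C\big(p^*_\theta(b^n)-p^n\big)^2+C\|\ell_\theta(\cdot\mid b^n,p^n)-\bar\ell(\cdot\mid b^n,p^n)\|_1^2.$$

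By (2) and Pinsker's inequality, $\operatorname{Var}_{q^n}(\phi_\theta(b^n))\le C(\rho_n+I_n)$. As $b^n$ is independent of $q^n$, the left side has mean $\mathbb EJ(q^n)$. By the law of total variance, this is at least $\mathbb EJ(q^\infty)$. Averaging over $n<N$ and using (17),

$$\mathbb EJ(q^\infty)\le C(\mathcal R_N+H)/N.$$

Here $H=O(\log N)$, and Theorem 3 gives $\mathcal R_N=o(N)+O(N^{\gamma/2}\log^2N)=o(N)$. Thus $J(q^\infty)=0$ almost surely. Now

$$2J(q)=\iint\|\phi_\theta-\phi_{\theta'}\|^2_{L^2(\mu)}\,q(d\theta)\,q(d\theta'),$$

and the integrand is continuous. So any two points in the support of $q^\infty$ are twins, and this support contains $\theta^*$.

(c) In almost every context, two twins share their optimal bid. Then $V$ is linear in the belief and $\nu\equiv0$. The policy chooses the common optimal bid, at which the two likelihoods agree. ∎

### A.5. Proof of Theorem 2

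In this proof, constants may also depend on the candidate curves and on $\mu$. Assume $K\ge2$ and define

$$\Gamma_n=\sum_{j\ne k}q^n_jq^n_k,\qquad\Phi_n=\sum_{j\ne k}\sqrt{q^n_jq^n_k}.$$

The left side of (11) equals $\mathbb E\Gamma_n$. Since $\Gamma_n=1-\sum_k(q^n_k)^2$, it is a supermartingale. We have $\Gamma_n\le\Phi_n^2\le K^2\Gamma_n$ and $\Gamma_n\le\Phi_n\le K$. By (5), $\Delta_n\le C\Gamma_n$.

*Step 1: the drift of $\Phi_n$.* Let $a_{jk}^2=\sum_y(\sqrt{\ell_j}-\sqrt{\ell_k})^2$, evaluated at $(b^n,p^n)$. By Bayes' rule,

$$\mathbb E[\Phi_{n+1}\mid\mathcal D^n,b^n,p^n]=\Phi_n-S_n,\qquad S_n=\tfrac12\sum_{j\ne k}\sqrt{q^n_jq^n_k}\;a_{jk}^2.$$

Since $\|\ell_j-\ell_k\|_1\le2a_{jk}$, we have $W_n\le2\sum_{j\ne k}q^n_jq^n_ka_{jk}$. Cauchy–Schwarz and $q^n_jq^n_k\le\Gamma_n$ then give

$$W_n^2\le8\,\Gamma_n^{3/2}S_n.\tag{18}$$

*Step 2: contraction above the resolution.* For $\kappa>0$, let $B_{jk}$ be the closed set of contexts in which both of the following hold:

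- $|p^*_j(b)-p^*_k(b)|\ge\kappa$;
- $\|\psi\|\ge\kappa\|\psi'\|$ for every $\psi$ in the span of $r_1(b,\cdot),\dots,r_K(b,\cdot)$.

Differentiation is bounded on a finite-dimensional space. So as $\kappa\downarrow0$, these sets increase to $\{b:p^*_j(b)\ne p^*_k(b)\}$. Fix $\kappa$ with $\mu(B_{jk})\ge\kappa$ for all $j\ne k$.

Given $\mathcal D^n$, choose $j\ne k$ to maximize $q^n_jq^n_k$, and suppose $b^n\in B_{jk}$. By (5), $\Delta_n\ge c\kappa^2q^n_jq^n_k\ge c\Gamma_n$. The function $g$ lies in the span above, so (6) gives $\|g\|\ge c\Gamma_n$. By (8), there is $M\ge1$ such that $\Gamma_n\ge M\varepsilon_n$ implies $\nu_n\ge c\Gamma_n^2$.

This in turn implies $W_n\ge c\Gamma_n$. If $\Delta_n\le\delta_0$, use Lemma 2(b). Otherwise $\Gamma_n\ge c$, and Lemma 2(a) applies. By (18), $S_n\ge c\sqrt{\Gamma_n}\ge c\Phi_n$. Since $S_n\ge0$ in all other contexts,

$$\mathbb E[S_n\mid\mathcal D^n]\ge c\,\Phi_n\qquad\text{whenever }\Gamma_n\ge M\varepsilon_n.\tag{19}$$

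*Step 3: proof of (11).* Let $m=\lfloor n/2\rfloor$, and let $T$ be the first time $t\ge m$ with $\Gamma_t<M\varepsilon_m$. The resolution is nonincreasing, so for $t\ge m$, (19) gives

$$\mathbb E[\Phi_{t+1};T>t+1]\le(1-c)\,\mathbb E[\Phi_t;T>t].$$

Hence $\mathbb E[\Gamma_n;T>n]\le K(1-c)^{n-m}$. The supermartingale property gives $\mathbb E[\Gamma_n;T\le n]\le M\varepsilon_m$. Adding the two bounds proves (11).

*Step 4: proof of (12).* Put $F_n=\log(\Phi_n+\sqrt{\varepsilon_n})$. By concavity of the logarithm and monotonicity of $\varepsilon_n$,

$$\mathbb E[F_n-F_{n+1}\mid\mathcal D^n]\ge\xi_n:=\frac{\mathbb E[S_n\mid\mathcal D^n]}{\Phi_n+\sqrt{\varepsilon_n}}.$$

We claim that $\mathbb E[\rho_n\mid\mathcal D^n]\le C(\varepsilon_n+\xi_n)$. If $\Gamma_n\ge M\varepsilon_n$, then $\Phi_n\ge\sqrt{\varepsilon_n}$, so (19) gives $\xi_n\ge c$, while $\rho_n\le u$.

Otherwise $\Delta_n\le C\varepsilon_n$ and $\Phi_n\le C\sqrt{\varepsilon_n}$. If $\Delta_n>\delta_0$, then $\rho_n\le u\Delta_n/\delta_0\le C\varepsilon_n$. If $\Delta_n\le\delta_0$, then (9), Lemma 2(b), (18) and $\tau_n\le4\varepsilon_n^{-2}$ give

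$$\rho_n\le C\varepsilon_n+C\tau_n\Gamma_n^{3/2}S_n\le C\varepsilon_n+CS_n/\sqrt{\varepsilon_n}.$$

Averaging over $b^n$ proves the claim. Now sum over $n<N$, using $\varepsilon_n\le2\tau_n^{-1/2}$ and $F_0-F_N\le\log(K+2)+\frac14\log\tau_N$. This gives (12). ∎

*The separated case.* If the candidates are separated, then $\int\min_{p\in\mathcal P}a_{jk}^2(b,p)\,\mu(db)>0$ for each pair. Step 1 alone gives $\mathbb E\Gamma_n\le\mathbb E\Phi_n\le K(1-c)^n$. This holds under any policy and does not need interior optima.

### A.6. Proof of Proposition 4

(a) Take $m$ lanes that arrive independently and uniformly. Lane $i$ follows (10) with reference rate $1$ and its own coefficient $z_i$, encoded by a lane indicator. Let the $z_i$ be independent and uniform on $\{\pm\delta\}$, where $\delta=\kappa(m/N)^{1/4}$ and $\kappa\le1/5$ is a small constant. By Lemma 1, the two possible optimal bids in a lane lie on opposite sides of $1$, at distance of order $\delta$.

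Let $z^{(i)}$ be $z$ with coordinate $i$ flipped. The chain rule and (2) give

$$\frac1m\sum_{i}\mathbb E\,\mathrm{KL}(P_z\|P_{z^{(i)}})\le\frac{\delta^2}{2m}\,\mathbb E\sum_{n<N}(p^n-1)^2\le\frac{C\delta^2}{m}\big(\mathcal R_N+N\delta^2\big).$$

If $\mathcal R_N\ge N\delta^2=\kappa^2\sqrt{mN}$, we are done. Otherwise the right side is at most $2C\kappa^4\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance between $P_z$ and $P_{z^{(i)}}$ is then at most $1/2$.

The current lane is independent of $(z,\mathcal D^n)$. Viewed as a test of the sign of that lane's coefficient, the event $\{p^n\ge1\}$ therefore errs with probability at least $1/4$. Each error costs at least $c\delta^2$ by (2). Hence $\mathcal R_N\ge cN\delta^2$.

(b) Use (10) with $b=1$ and a uniform prior on $z\in\{0,1/5\}$. Since $p^*_0=1$, the chain rule and (2) give $\mathrm{KL}(P_0\|P_{1/5})\le C\mathcal R_N$. Let $E$ be the event that at least half the bids are closer to $p^*_{1/5}$ than to $1$. By (2),

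$$\mathcal R_N\ge cN\big[P_0(E)+P_{1/5}(E^c)\big].$$

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov 2009, Lemma 2.6). Thus $\mathcal R_N\ge cNe^{-C\mathcal R_N}$, which implies $\mathcal R_N\ge c\log N$. ∎

## References

Bect J, Bachoc F, Ginsbourger D (2019) A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25(4A).

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4).

Brofos J (2014) On opportunity cost bounds for the knowledge gradient. Technical Report TR2014-763, Dartmouth College.

De Lara M, Gossner O (2020) Payoffs-beliefs duality and the value of information. *SIAM Journal on Optimization* 30(1).

Ding L, Hong LJ, Shen H, Zhang X (2022) Knowledge gradient for selection with covariates: Consistency and computation. *Naval Research Logistics* 69(3).

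Edwards J, Fearnhead P, Glazebrook K (2017) On the identification and mitigation of weaknesses in the knowledge gradient policy for multi-armed bandits. *Probability in the Engineering and Informational Sciences* 31(2).

Frazier PI, Powell WB, Dayanik S (2008) A knowledge-gradient policy for sequential information collection. *SIAM Journal on Control and Optimization* 47(5).

Han W, Powell WB (2020) Optimal online learning for nonlinear belief models using discrete priors. *Operations Research* 68(5).

Harrison JM, Keskin NB, Zeevi A (2012) Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science* 58(3).

Kaji T, Kandori M, Yamamoto Y (2026) Persistent misperception with correctly specified models, Part II: Rational under-learning. arXiv:2611.39027.

Lee D, Powell WB (2022) Online learning with regularized knowledge gradients. *Proceedings of PAKDD*.

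Li Y, Gao S (2022) On the finite-time performance of the knowledge gradient algorithm. arXiv:2206.06847.

Russo D, Van Roy B (2016) An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17.

Ryzhov IO, Powell WB, Frazier PI (2012) The knowledge gradient algorithm for a general class of online learning problems. *Operations Research* 60(1).

Slivkins A, Xu Y, Zuo S (2025) Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

Takeno S (2026) Towards regret guarantees for one-step lookahead Bayesian optimization. arXiv:2606.00956.

Trefethen LN (2013) *Approximation Theory and Approximation Practice*. SIAM.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer.

Wang Y, Nascimento JMD, Powell WB (2018) Reinforcement learning for dynamic bidding in truckload markets: An application to large-scale fleet management with advance commitments. arXiv:1802.08976.

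Xu J, Wang YX (2024) Pricing with contextual elasticity and heteroscedastic valuation. arXiv:2312.15999.
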